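# Graded Toda Lattice Equations for the Three Chiral Ensembles at Complex Numbers of Flavors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every Dyson index β > 0, the average of a product of complex powers of spectral determinants in the chiral Gaussian ensemble, with masses off the spectrum, is shown to have a microscopic limit that is entire in the numbers of flavors. For β = 1, 2, 4 and any topological charge, this limit obeys graded Toda lattice equations in one and in two flavor indices. The case β = 2 contains a conjecture of Splittorff and Verbaarschot. The cases β = 1, 4 answer their question about the other two Dyson classes: a derivative of the quenched resolvent is the Wronskian of a fermionic and a bosonic partition function. The replica limit becomes an ordinary derivative and agrees with supersymmetric quenching. For general β and flavor numbers 1 and −β/2 we also prove a factorization formula, which can be quenched when β is rational.

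## I. Introduction

Spectral correlation functions are generated by determinants, which have to be removed again at the end of the calculation. One can send their number to zero, as in the replica trick, or cancel them against inverse determinants, as in the supersymmetric method. The first route needs control of non-integer flavor numbers, and without it the answer can be wrong [1].

For Dyson index β = 2, exact replica calculations became possible through Painlevé equations [2] and the Toda lattice equation [3]. Splittorff and Verbaarschot [4] then showed that the supersymmetric partition function of the chiral unitary ensemble obeys a graded Toda equation in one flavor index. Their theorem covers integer flavor numbers and zero topological charge. They conjectured the equation in two indices, and asked whether some form of the Toda equation governs the replica limit for β = 1 and 4.

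Later work at β = 2 treated three-dimensional QCD [5], nonzero chemical potential [6], and full integrable hierarchies [7]. For β = 1, Vidal and Kanzieper [8] used a Pfaff–KP recursion for the fermionic replicas of the Gaussian orthogonal ensemble. For general β, the hard edge limit with an integer number of fermions is classical [9]. Microscopic limits with nonnegative real exponents were recently obtained for circular ensembles [10]. Averages of ratios at finite matrix size are known as super-hypergeometric series [11].

This paper proves the following for the chiral Gaussian ensembles, with masses off the spectrum.

1. For every β > 0 the microscopic limit exists at all complex flavor numbers, including any excess of bosons (Theorem 1).
2. For β = 1, 2, 4 it obeys graded Toda equations in one and two indices, at all complex flavor numbers and any topological charge (Theorems 2 and 3). This is the main result.
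3. For every β > 0, the partition function with flavor numbers 1 and −β/2 is an explicit differential operator applied to the product of a fermionic and a bosonic partition function (Theorem 4).

The algebraic inputs at finite matrix size are known. For β = 2 we use the Sylvester identity, as in [3,4]. For β = 1, 4 we use a Pfaffian formula of Borodin and Strahov [12], which is a Fay identity of the Pfaff lattice [13]. Theorem 4 rests on the Selberg integral of Alba, Fateev, Litvinov and Tarnopolsky [14].

Two further steps are needed for the main result. At complex flavor numbers the average can be smaller than the average of the modulus by an arbitrarily large power of the matrix size, so cancellations must be controlled. For β = 1, 4 the leading terms of the one-index identity cancel, so a second identity is needed to find its limit.

Section II defines the partition functions and Section III states the Toda equations. They are quenched in Section IV, and Section V compares the result with the replica limit. After the conclusion, four appendices give the proofs.

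## II. Definitions and the Microscopic Limit

Let θ = β/2, let ν be the topological charge, and put α = θ(ν+1) − 1. We take $r$ species of quarks with flavor numbers $n_i\in\mathbb C$ and write
$$N_f=\sum_i n_i,\qquad a=\alpha+N_f .$$
Positive integers $n_i$ describe fermions and negative integers describe bosons. For β = 4 the $n_i$ count Majorana flavors. In terms of the squared Dirac eigenvalues $\lambda_k$ and squared masses $y_i$, the chiral Gaussian ensemble [15] is given by
$$
I_N(y)=\frac1{N!}\int_{\mathbb R_+^N}|\Delta(\lambda)|^\beta\prod_{k=1}^N w(\lambda_k)\,d\lambda_k,\qquad w(\lambda)=\lambda^\alpha e^{-\lambda}\prod_{i=1}^r(\lambda+y_i)^{n_i}. \tag{1}
$$
Here Δ is the Vandermonde determinant and all powers are principal.

The microscopic variables are $s_i=\theta Ny_i$. In terms of the usual rescaled mass $x=mV\langle\bar\psi\psi\rangle$ they read $s=(\theta x/2)^2$. They range over $\mathbb D=\mathbb C\setminus(-\infty,0]$.

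To normalize, we use the Barnes double gamma function and set
$$g(a)=(2\pi)^{-(a+1)/\beta}\,\Gamma_2(a+1\,|\,1,\theta),\qquad c_N=\prod_{j=1}^N\frac{\Gamma(\theta j)}{\Gamma(\theta)} .$$
For Re $a>-1$ the function $g$ is holomorphic and free of zeros, it is positive for real $a$, and $g(a)=\Gamma(a+1)\,g(a+\theta)$. We define
$$
\hat Z_N(s)=\frac{g(a+\theta N)}{c_N}\,I_N\Big(\frac{s}{\theta N}\Big),\qquad Z_N(s)=\hat Z_N(s)\prod_i s_i^{\nu n_i/2}. \tag{2}
$$
The last factor is the contribution of the zero modes.

**Theorem 1.** *Let β > 0. As $N\to\infty$, $Z_N$ converges locally uniformly on*
$$\Omega=\{\operatorname{Re}\nu>-1,\ n\in\mathbb C^r,\ s\in\mathbb D^r\}$$
*to a holomorphic function $Z$. The limit is positive when ν and all $n_i$ are real and all $s_i>0$.*

The proof is in Appendix A. All derivatives converge as well. We call the points at which positivity is asserted the *real points* of Ω. A holomorphic identity that holds at the real points holds on all of Ω.

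By (2), two species of equal mass merge into one, and their flavor numbers add. A species with $n_i=0$ drops out. Without quarks, $Z$ is the constant $Z_0=g(\alpha)$.

## III. The Toda Lattice Equations for the Three Dyson Classes

Flavor numbers are shifted in steps of κ, where
$$\kappa=1\quad(\beta=1,2),\qquad \kappa=2\quad(\beta=4).$$
Let $\delta=\sum_i s_i\partial_{s_i}$. An expression such as $Z^2\partial_s\delta\log Z$ stands for $Z\,\partial_s\delta Z-\partial_sZ\,\delta Z$, so it also makes sense at zeros of $Z$.

### A. Equations that shift one flavor number

Write $s=s_1$ and $n=n_1$, and let $Z_\pm$ be $Z$ with $n$ replaced by $n\pm\kappa$. The other species are arbitrary spectators.

**Theorem 2.** *Everywhere on Ω,*
$$
Z^2\,\partial_s\delta\log Z=n\,Z_+Z_-\qquad(\beta=2), \tag{3}
$$
$$
\kappa\,Z^2\,\partial_s\delta\log Z=n\Big[Z_-\,\delta Z_+-Z_+\,\delta Z_-+\frac{2N_f}{\kappa}Z_+Z_-\Big]\qquad(\beta=1,4). \tag{4}
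$$

The proof is in Appendix C. For integer flavor numbers and ν = 0, eq. (3) is the theorem of [4].

Like (3), eq. (4) links three neighboring flavor numbers and does not contain ν explicitly. For $n\ne0$ and given $Z$ and $Z_-$, it is a linear first order equation for $Z_+$.

### B. Equations that shift two flavor numbers

Write $s=s_1$ and $t=s_2$. Two subscripts ± indicate shifts of $n_1$ and $n_2$ by $\pm\kappa$.

**Theorem 3.** *Everywhere on Ω, with $s\neq t$ in (6),*
$$
Z^2\,\partial_s\partial_t\log Z=n_1n_2\,Z_{++}Z_{--}\qquad(\beta=2), \tag{5}
$$
$$
\beta\,Z^2\,\partial_s\partial_t\log Z=n_1n_2\Big[\frac{Z_{+-}Z_{-+}-Z^2}{(s-t)^2}-(s-t)^2Z_{++}Z_{--}\Big]\qquad(\beta=1,4). \tag{6}
$$

The proof is in Appendix B.

To recover the conjecture of [4], take β = 2, ν = 0 and integer flavor numbers. Let $Z^{\rm B}$ be the Bessel determinant used there, with its overall sign chosen to make it positive. It equals the microscopic limit of (1) up to a factor independent of the masses [16], so $Z^{\rm B}=CZ$.

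A fermion cancels a boson of the same mass in both functions. For $Z^{\rm B}$ this is the Wronskian relation of $I_0$ and $K_0$. Hence $C$ depends only on the net number $N_f$. Comparing (3) with the one-index equation proved in [4] gives $C(N_f+1)C(N_f-1)=C(N_f)^2/2$, and therefore $C(N_f+2)C(N_f-2)=C(N_f)^2/16$. With $s_i=x_i^2/4$, eq. (5) becomes
$$
x_1\partial_{x_1}\,x_2\partial_{x_2}\log Z^{\rm B}=4n_1n_2\,x_1^2x_2^2\,\frac{Z^{\rm B}_{++}Z^{\rm B}_{--}}{(Z^{\rm B})^2}. \tag{7}
$$
The choices of sign for $n_1,n_2$ give the fermion–fermion, boson–boson and fermion–boson equations conjectured in [4].

## IV. Supersymmetric Quenching and Factorization

In this section and the next, ν and the flavor numbers of the dynamical quarks are real, and the dynamical masses are positive. A *valence pair* consists of a species with flavor number 1 and mass $s$ and a species with flavor number −1 and mass $s'$. With one and two valence pairs, respectively, the resolvent and the susceptibility are
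$$
G(s)=\partial_s\log Z\big|_{s'=s},\qquad \chi(s,t)=\partial_s\partial_t\log Z\big|_{s'=s,\ t'=t}. \tag{8}
$$
In Sections IV A and IV B, subscripts give the net valence flavor numbers, and $Z$ without a subscript contains only the dynamical quarks.

### A. The one-point function

We have $\partial_s\delta=(\delta+1)\partial_s$, and δ commutes with the restriction to $s'=s$. For β = 2, Theorem 2 therefore gives $Z^2(\delta+1)G=Z_1Z_{-1}$, as in [3,4]. For β = 1, 4 it gives
$$
\kappa Z^2(\delta+1)G=Z_{-\kappa}\,\delta Z_\kappa-Z_\kappa\,\delta Z_{-\kappa}+\frac{2N_f}\kappa Z_\kappa Z_{-\kappa}. \tag{9}
$$
Without dynamical quarks this reduces to
$$
\kappa Z_0^2\,\partial_s\big[sG(s)\big]=s\,\big[Z_{-\kappa}(s)Z_\kappa'(s)-Z_\kappa(s)Z_{-\kappa}'(s)\big]. \tag{10}
$$
The product of the fermionic and the bosonic partition function is thus replaced by their Wronskian.

The following check is not used in any proof. For β = 1 the one-flavor σ-model integrals are proportional to $I_\nu(x)$ and $x^{-1}\int_x^\infty K_\nu$. With these functions, (10) is solved in the variable $x$ by the β = 2 resolvent plus $I_\nu(x)\int_x^\infty K_\nu$. The discontinuity of this expression is the known spectral density of the chiral orthogonal ensemble [15].

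### B. The two-point function

For β = 2, Theorem 3 gives $Z^2\chi=Z_{1,1}Z_{-1,-1}$ with any set of dynamical quarks. For β = 1, 4 it gives
$$
\beta Z^2\chi(s,t)=\frac{Z_{\kappa,-\kappa}Z_{-\kappa,\kappa}-Z^2}{(s-t)^2}-(s-t)^2Z_{\kappa,\kappa}Z_{-\kappa,-\kappa}. \tag{11}
$$
The definition (8) involves four valence determinants, whereas no factor in (11) has more than two.

### C. Other values of the Dyson index

We do not claim a Toda equation for other β, but a form of the factorization survives. Let $Z_{p|q}$ contain $p$ species with flavor number 1 and masses $s_i$, together with $q$ species with flavor number −θ and masses $t_j$, and no others.

The Sekiguchi–Debiard operators [17] are the coefficients of the powers of $X$ in
$$
\begin{aligned}
\prod_{i=1}^p(X+\xi_i)&=\frac1{\Delta(s)}\det\big[s_i^{p-k}(X+p-k+\theta s_i\partial_{s_i})\big]_{i,k=1}^p,\\
\prod_{j=1}^q(X+\eta_j)&=\frac1{\Delta(t)}\det\big[t_j^{q-k}(X+\theta(q-k)+t_j\partial_{t_j})\big]_{j,k=1}^q,
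\end{aligned} \tag{12}
$$
where $\Delta(s)=\det[s_i^{p-k}]$. These operators commute. Every polynomial that is symmetric in the $\xi_i$ and in the $\eta_j$ is therefore a well-defined differential operator. It maps symmetric holomorphic functions to symmetric holomorphic functions.

**Theorem 4.** *For β > 0, Re ν > −1, integers $p,q\geq1$ and masses in $\mathbb D$,*
$$
Z_0\,Z_{p|q}(s|t)=\prod_{i=1}^p\prod_{j=1}^q(\xi_i-\eta_j)\ \big[Z_{p|0}(s)\,Z_{0|q}(t)\big]. \tag{13}
$$

The proof is in Appendix D. For β = 2, eq. (13) is the Laplace expansion of the Bessel determinant. Operators that relate deformed Calogero–Moser systems to decoupled ones, in a similar spirit, are constructed in [18].

Suppose that θ = p/q is rational. Then the determinants in $Z_{p|q}$ cancel at equal masses, and the fully quenched resolvent is
$$
Z_0^2\,G(s)=\partial_{s_1}\prod_{i,j}(\xi_i-\eta_j)\big[Z_{p|0}Z_{0|q}\big]\Big|_{s_i=t_j=s}. \tag{14}
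$$
This is a finite sum of products of a fermionic and a bosonic factor. Higher correlation functions follow in the same way from $Z_{kp|kq}$.

## V. Equivalence with the Replica Limit

**Corollary.** *Let β > 0. Add $k$ replica species $(n_i,s_i)$ with $s_i\in\mathbb D$ to the dynamical quarks. Then*
$$
\lim_{n_1,\dots,n_k\to0}\frac{\partial_{s_1}\cdots\partial_{s_k}\log Z}{n_1\cdots n_k} \tag{15}
$$
*exists, however the $n_i$ approach zero in $\mathbb C\setminus\{0\}$. It equals $\partial_{s_1}\cdots\partial_{s_k}\log Z$ computed with $k$ valence pairs at $s_i'=s_i$. Both equal the large-$N$ limit of the joint cumulant of the variables*
$$\frac\nu{2s_i}+\sum_l\frac1{\theta N\lambda_l+s_i},\qquad i=1,\dots,k,$$
*in the ensemble with the dynamical quarks.*

*Proof.* By Theorem 1, $Z\neq0$ at $n_1=\dots=n_k=0$, and also where the valence pairs cancel. Hence $\log Z_N$ converges with all its derivatives near these points.

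The numerator in (15) is holomorphic and vanishes whenever one of the $n_i$ does. So (15) equals its mixed derivative $\partial_{n_1}\cdots\partial_{n_k}$ at zero. At finite $N$, differentiation of (1) shows that both this derivative and the supersymmetric expression equal the stated cumulant. Now let $N\to\infty$. ∎

For β = 1, 2, 4, Theorems 2 and 3 hold in a full neighborhood of zero flavors. Dividing them by $n$ or by $n_1n_2$ and taking the replica limit is therefore legitimate, and it returns the equations of Sections IV A and IV B.

## VI. Conclusion

The graded Toda lattice equations hold in all three chiral Dyson classes, as identities between entire functions of the flavor numbers. Bosons, fermions and the quenched theory are values of one such function. For β = 1, 4 the product in the one-index equation is replaced by a Wronskian and a term proportional to $N_f$.

The continuation used here is the one supplied by the eigenvalue integral (1). We do not claim that it is determined by its values at the positive integers. The proofs use the Gaussian weight at zero chemical potential, and other weights are not treated.

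## Appendix A: The microscopic limit

We first bound complex averages whose exponent at the origin has a large real part. The general case is then reduced to this one by splitting off finitely many eigenvalues. In each appendix, auxiliary letters have a meaning local to that appendix.

### 1. The bidiagonal model

For Re $b>-1$, let $\langle\cdot\rangle_{b,N}$ be the normalized average with weight $|\Delta|^\beta\prod_k\lambda_k^be^{-\lambda_k}$. By the Laguerre form of Selberg's integral, the normalization (including $1/N!$) is
$$
S_N(b)=c_N\prod_{j=0}^{N-1}\Gamma(b+1+\theta j)=\frac{c_N\,g(b)}{g(b+\theta N)}. \tag{A1}
$$

For real $b$, take independent gamma variables $A_j$ of shape $b+1+\theta(j-1)$ and $B_j$ of shape $\theta j$, and put $B_0=0$. Let $L$ be upper bidiagonal with diagonal $\sqrt{A_N},\dots,\sqrt{A_1}$ and superdiagonal $\sqrt{B_{N-1}},\dots,\sqrt{B_1}$. Then the eigenvalues of $L^TL$ have the law $\langle\cdot\rangle_{b,N}$ [19].

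Since $\prod A_j=\prod\lambda_k$, this stays true for $b=\sigma+i\omega$ if the $A_j$ are given the normalized complex gamma densities. We write $E_b$ for the corresponding integral.

Starting from $U_k=1$ and $W_k=\rho$, define for $j\le k$
$$
U_{j-1}=U_j+\frac{W_j}{A_j},\qquad W_{j-1}=yU_{j-1}+\frac{B_{j-1}W_j}{A_j}. \tag{A2}
$$
Call the solution $U_j^k(\rho,y)$, $W_j^k(\rho,y)$. These are polynomials with nonnegative coefficients in $\rho$, $y$, the $1/A_l$ and the $B_l$, and they are affine in each $1/A_l$. The ratio $\rho_j^k=W^k_j/U^k_j$ obeys
$$
\rho_{j-1}=y+\frac{B_{j-1}\rho_j}{A_j+\rho_j},\qquad U_{j-1}=U_j\Big(1+\frac{\rho_j}{A_j}\Big). \tag{A3}
$$

For $k=N$ and $\rho=y$ we write $U_j(y)$, $W_j(y)$, $\rho_j(y)$. In that case the numbers $A_j+\rho_j$ are the successive pivots of $L^TL+y$. Let $\mu>0$ run over the eigenvalues of the leading block of $L^TL$ of size $N-j$. Then
$$
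U_j(y)=\prod_\mu\Big(1+\frac y\mu\Big),\qquad \rho_j(y)=y+\sum_\mu\frac{q_\mu\,y}{y+\mu},\quad q_\mu\ge0. \tag{A4}
$$
The second formula holds because $1/(A_{j+1}+\rho_{j+1})$ is a diagonal entry of the resolvent of that block and $\rho_j(0)=0$.

**Lemma 1.** *Let $b=\sigma$ be real, $1\le p\le\sigma+1-3\theta/2$ and $\rho,y\ge0$. Put $u=\|U_0^k\|_p$. Then, for $1\le j\le k$,*
$$
u\le C(1+\rho)e^{C\sqrt{ky}},\qquad \|W_j^k\|_p\le C(j/k)^{3/2}\rho+Cjyu .
$$
*The constant depends only on θ and on an upper bound for σ.*

*Proof.* The moments of the gamma law give $\|1/A_j\|_p\le C/j$ and
$$\|B_{j-1}/A_j\|_p=1-\frac{\sigma+1-p}{\theta j}+O(j^{-2})\le 1-\frac3{2j}+O(j^{-2}).$$
Let $u_j$ and $w_j$ be the norms of $U_j^k$ and $W_j^k$. Independence and Minkowski's inequality, applied to (A2), yield
$$w_j\le C(j/k)^{3/2}\rho+Cy\sum_{l=j}^k(j/l)^{3/2}u_l .$$
Since $u_l\le u$, this proves the second bound. Inserting it in $u_{j-1}\le1+C\sum_{l\ge j}w_l/l$ gives
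$$u_{j-1}\le C_1(1+\rho)+C_1y\sum_{l=j}^k\frac{l-j+1}l\,u_l .$$

Put $v=\sqrt l-\sqrt{j-1}$. Then $(l-j+1)/l\le2v/\sqrt l$, and $ve^{-\gamma v}\le\gamma^{-1}e^{-\gamma v/2}$ for $\gamma>0$. Comparison with an integral gives
$$\sum_{l\ge j}\frac{l-j+1}le^{-\gamma v}\le\frac8{\gamma^2}.$$
With $\gamma^2=16C_1y$, downward induction shows that $u_j\le2C_1(1+\rho)e^{\gamma(\sqrt k-\sqrt j)}$. ∎

### 2. A bound for complex averages

**Lemma 2.** *Let $R\ge1$, $y=R/N$, and $h(\lambda)=\prod_i(1+y_i/\lambda)^{m_i}$, where $|y_i|\le y$ and $|\arg y_i|\le\pi-\varepsilon$. Let $b=\sigma+i\omega$. Assume that $|h(\lambda)|\le(1+y/\lambda)^p$ for all $\lambda>0$, and that*
$$\omega^2/\theta<M\le p\le\sigma+1-3\theta/2$$
*for some integer $M$. Then*
$$\Big|\Big\langle\prod_k h(\lambda_k)\Big\rangle_{b,N}\Big|\le Ce^{C\sqrt R}.$$
*The constant depends only on θ, ε, the number of factors, and upper bounds for $|b|$ and $|m_i|$.*

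*Proof.* We replace the dependence on the variables of index at most $k$ by a Taylor polynomial, and then lower $k$ dyadically.

*Step 1: the Taylor polynomial.* Expand $T_k=\prod_iU_0^k(\rho_i,y_i)^{m_i}$ as a power series in independent variables $\rho_i,y_i$. Keep the terms of total degree below $M$ and apply $E_b$. Call the result $Q_k(\rho_i,y_i)$, with $Q_0=1$. We claim that
$$
|Q_k|\le C(1+\rho_*+ky_*)^{M},\qquad \rho_*=\max|\rho_i|,\quad y_*=\max|y_i| . \tag{A5}
$$

A term of degree $e<M$ contains each $1/A_j$ to a power $e'\le e$, and
$$|E_bA_j^{-e'}|=\prod_{l=1}^{e'}|b+1+\theta(j-1)-l|^{-1}\le E_\sigma A_j^{-e'} .$$
So the part of $Q_k$ of degree $e$ is bounded by $E_\sigma$ of the part of degree $e$ of the majorant series $(2-U_0^k(\rho_*,y_*))^{-\sum|m_i|}$. That part is at most $C\,U_0^k(\rho_*,y_*)^e$. By Lemma 1 its mean is bounded when $\rho_*+ky_*=1$. Homogeneity now gives (A5).

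*Step 2: interpolation.* Let $H_k=\prod_\mu h(\mu)$, with μ as in (A4) for $j=k$. From (A4) and the hypotheses,
$$
|H_k|\le U_k(y)^p,\qquad |\rho_k(\tau y_i)|\le C\rho_k(y)\quad(0\le\tau\le1). \tag{A6}
$$
Set
$$\varphi_k=E_b\big[H_k\,Q_k(\rho_k(y_i),y_i)\big].$$
Then $\varphi_0$ is the average to be bounded, and $|\varphi_N|\le CR^M$.

Fix $k\geq1$, put $l=\lfloor k/2\rfloor$, and define for small τ
$$
f(\tau)=\prod_iU_l^k\big(\tau\rho_k(y_i),\tau y_i\big)^{m_i}\cdot Q_l\Big(\rho_l^k\big(\tau\rho_k(y_i),\tau y_i\big),\tau y_i\Big).
$$
Let $f_{<M}$ be the sum of its Taylor coefficients of order below $M$.

We have $T_k=\prod_i(U_l^k)^{m_i}\,T_l(\rho_l^k,y_i)$, and $\rho_l^k$ has no constant term. Averaging $f_{<M}$ over the variables used between levels $k$ and $l$ therefore gives $Q_k$. Hence
$$\varphi_l-\varphi_k=E_bD_k,\qquad D_k=H_l\,Q_l(\rho_l(y_i),y_i)-H_kf_{<M}.$$
Only the $A_j$ with $j>l$ occur in $D_k$.

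*Step 3: the remainder.* With $\rho=\rho_k(y)$, put
$$X=U_l^k(\rho,y)-1+W_l^k(\rho,y)+ky .$$
For nonnegative arguments, (A3) shows that each $\rho_j^k$ is bounded by its linear part. It follows that for $t\ge0$
$$U_l^k(t\rho,ty)\le e^{tX},\qquad W_l^k(t\rho,ty)\le tXe^{tX}.$$
By (A6) and the positivity of the coefficients, there is thus a constant $c>0$ with the following property. On the disc $|\tau|\le c/X$, the quantities in $f$ satisfy $|U_l^k-1|\le\frac12$, $|W_l^k|\le1$ and $k|\tau y_i|\le1$. So $f$ is holomorphic and bounded by $C$ on this disc, and its Taylor coefficient of order $e$ is at most $C(X/c)^e$.

Suppose first that $X\le c/2$. Then $H_kf(1)=H_lQ_l$. The branches of the powers agree because, by (A6), $U_l(\tau y_i)/U_k(\tau y_i)$ stays within $\frac12$ of 1 for $0\le\tau\le1$. Hence $|D_k|\le CU_k^pX^M$. Here and below, $U$ and $W$ are evaluated at $y$.

Suppose next that $X>c/2$. Then $|f_{<M}|\le CX^M$. Moreover (A5), (A6) and $M\le p$ give
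$$|H_lQ_l|\le CR^M(U_l+W_l)^p\le CR^M(U_kX)^p .$$

In both cases $|D_k|\le CR^MU_k^p(X^M+X^p)$. Now
$$U_kX=\sum_{l<j\le k}\frac{W_j}{A_j}+W_l+kyU_k ,$$
so Lemma 1 gives $\|U_kX\|_p\le C(k/N)e^{C\sqrt R}$. By Hölder's inequality,
$$
E_\sigma|D_k|\le C(k/N)^Me^{C\sqrt R}. \tag{A7}
$$

*Step 4: the complex densities.* Let $\sigma_j=\sigma+1+\theta(j-1)$, so that $\sigma_j\ge\max(1,\theta j)$. The modulus of the complex density of $A_j$ is the real density multiplied by
$$\frac{\Gamma(\sigma_j)}{|\Gamma(\sigma_j+i\omega)|}=\prod_{m\ge0}\Big(1+\frac{\omega^2}{(\sigma_j+m)^2}\Big)^{1/2}\le e^{\omega^2/(\theta j)} .$$
The product of these factors over $l<j\le N$ is at most $C(N/k)^{\omega^2/\theta}$. With (A7),
$$|\varphi_l-\varphi_k|\le C(k/N)^{M-\omega^2/\theta}e^{C\sqrt R}.$$
The exponent $M-\omega^2/\theta$ is positive, so the sum over $k=N,\lfloor N/2\rfloor,\dots,1$ is bounded by a geometric series. ∎

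### 3. Proof of Theorem 1

Fix a compact subset of Ω and an integer $K$. In (1), write the $K$ smallest eigenvalues as $u_j/(\theta N)$ and shift all the others by $u_K/(\theta N)$. This shift is familiar from the calculation of individual eigenvalue distributions [9,20]. With $b=a+K\beta$, eq. (A1) gives
$$
\begin{aligned}
\hat Z_N=\epsilon_N\,g(b)\int_{0<u_1<\dots<u_K}&|\Delta(u)|^\beta\prod_j\Big[u_j^\alpha\prod_i(u_j+s_i)^{n_i}\Big]\\
&\times e^{-[\sum_ju_j+(N-K)u_K]/(\theta N)}\,\Big\langle\prod h\Big\rangle_{b,N-K}\,du .
\end{aligned} \tag{A8}
$$
The prefactor is
$$\epsilon_N=(\theta N)^{-K(a+1)-\theta K(K-1)}\prod_{j=0}^{K-1}\frac{\Gamma(\theta)\,\Gamma(a+1+\theta N+\theta j)}{\Gamma(\theta N-\theta j)},$$
which tends to $\Gamma(\theta)^K$ uniformly. In the variable $\mu=\theta N\lambda$,
$$h=\prod_{j<K}\Big(1+\frac{u_K-u_j}\mu\Big)^\beta\cdot\Big(1+\frac{u_K}\mu\Big)^\alpha\cdot\prod_i\Big(1+\frac{u_K+s_i}\mu\Big)^{n_i}.$$

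Choose an integer $M$ that exceeds $(\operatorname{Im}a)^2/\theta$ on the compact set. Then choose $K$ so large that $(K-1)\beta+\operatorname{Re}\alpha\ge0$ and
$$p:=\operatorname{Re}b+1-\beta\ge M .$$

Put $v=1+u_K$. The first two factors of $h$ together have modulus at most $(1+v/\mu)^{(K-1)\beta+\operatorname{Re}\alpha}$. Since
$$\Big|\log\frac{\mu+u_K+s_i}{\mu+v}\Big|\le\frac C{\mu+1},$$
the third has modulus at most $(1+v/\mu)^{\operatorname{Re}N_f}(1+C/\mu)$. Thus $|h|\le(1+Cv/\mu)^p$, and Lemma 2 bounds the average in (A8) by $Ce^{C\sqrt{u_K}}$.

For $N\ge2K$ the exponential in (A8) is at most $e^{-u_K/\beta}$. The integrand therefore has an integrable bound independent of $N$. So $\hat Z_N$ is locally bounded on Ω.

It remains to prove convergence at the real points. For real $b>-1$, any fixed number of the smallest $N\lambda_k$ converge jointly in law to positive finite random variables [21, Theorem 1].

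The number of eigenvalues with $N\lambda_k\le R$ is at most $\log_2U_0(R/N)$. By Lemma 1 and Jensen's inequality, its mean is at most $C\sqrt R$ for $R\ge1$. Hence
$$E\sum_{N\lambda_k>R}\frac1{N\lambda_k}\le \frac C{\sqrt R}.$$
Since $\log h=O(1/\mu)$ at infinity, $\sum\log h$ converges in law to a finite random variable.

Lemma 1 with exponent $p+\theta/2$ shows that $\prod h$ is uniformly integrable. The average in (A8) thus tends to a positive limit. By dominated convergence, so does $\hat Z_N$.

The real points form a set of uniqueness in the connected domain Ω. Vitali's theorem completes the proof. ∎

## Appendix B: The equations in two flavor indices

By Theorem 1 it suffices to work at real points, where (1) defines a probability measure. Put $d=\kappa/\theta$, so that $d=2,1,1$ for β = 1, 2, 4. For β = 1 we take $N$ even.

Let $y=y_1$, $z=y_2$ and $R(y)=\sum_k(\lambda_k+y)^{-1}$. Then
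$$\partial_y\partial_z\log I_N=n_1n_2\operatorname{Cov}(R(y),R(z)).$$
Superscripts ± on $I_N$ denote shifts of the flavor numbers by $\pm\kappa$.

**The case β = 2.** Consider the matrix
$$\int_0^\infty(\lambda+y)^{i-1}(\lambda+z)^{j-1}w(\lambda)\,d\lambda,\qquad 0\le i,j\le N .$$
By Andréief's formula its determinant is $I_{N+1}^{--}$. Deleting rows 0, 1 and columns 0, 1 leaves $I_{N-1}^{++}$. Deleting only row $i$ and column $j$, with $i,j\in\{0,1\}$, leaves $I_N\langle R(y)^iR(z)^j\rangle$. The Sylvester identity gives
$$
\operatorname{Cov}(R(y),R(z))=\frac{I_{N-1}^{++}I_{N+1}^{--}}{I_N^2}. \tag{B1}
$$

**The cases β = 1, 4.** Let $D(y)=\prod_k(\lambda_k+y)^\kappa$, and let $I_N[F]$ denote (1) with $F$ inserted. We use Theorem 1.2.1 of [12], with two determinants in the numerator and two in the denominator. For any positive weight with finite moments, and $N$ even if β = 1, it states
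$$
\begin{aligned}
\Big\langle\frac{D(u_1)D(u_2)}{D(v_1)D(v_2)}\Big\rangle=\prod_{i,j=1}^2(u_i-v_j)\Bigg[&\frac{I_{N-d}[D(u_1)D(u_2)]\;I_{N+d}[D(v_1)^{-1}D(v_2)^{-1}]}{I_N^2}\\
&+\frac{K_{12}K_{21}-K_{11}K_{22}}{(u_1-u_2)(v_1-v_2)}\Bigg],
\end{aligned}
$$
where $K_{ij}=\langle D(u_i)/D(v_j)\rangle/(u_i-v_j)$. The formula is stated there for non-real $v_j$, and it extends to $v_j>0$ by continuity.

The contribution of $K_{11}K_{22}$ to the right side equals
$$\Big(1-\frac{(u_1-v_1)(u_2-v_2)}{(u_1-u_2)(v_1-v_2)}\Big)\Big\langle\frac{D(u_1)}{D(v_1)}\Big\rangle\Big\langle\frac{D(u_2)}{D(v_2)}\Big\rangle .$$
The other contributions contain the factor $(u_1-v_1)(u_2-v_2)$. Apply $\partial_{u_1}\partial_{u_2}$ at $u_1=v_1=y$ and $u_2=v_2=z$. Since $\kappa^2=\beta$, we obtain
$$
\beta\operatorname{Cov}(R(y),R(z))=\frac{I_N^{+-}I_N^{-+}/I_N^2-1}{(y-z)^2}-(y-z)^2\,\frac{I_{N-d}^{++}I_{N+d}^{--}}{I_N^2}. \tag{B2}
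$$

**The limit.** We have $I_N=c_N\hat Z_N/g(\zeta)$ with $\zeta=a+\theta N$. In $I_{N-d}^{++}$ and $I_{N+d}^{--}$ the argument ζ is shifted by κ and by −κ, respectively. Moreover
$$
\frac{c_{N-d}\,c_{N+d}}{c_N^2}\sim(\theta N)^{\kappa d},\qquad\frac{g(\zeta)^2}{g(\zeta+\kappa)\,g(\zeta-\kappa)}\sim(\theta N)^{\kappa d}, \tag{B3}
$$
because each left side is a product of $d$ ratios $\Gamma(v+\kappa)/\Gamma(v)$ with $v=\theta N+O(1)$. The exponent κd equals 1 for β = 2, and 2 for β = 1, 4.

Put $y=s/(\theta N)$ and $z=t/(\theta N)$. Multiply (B1) and (B2) by $n_1n_2/(\theta N)^2$ and apply Theorem 1. At size $N\pm d$ the microscopic masses are multiplied by $1\pm d/N$, which is harmless because the convergence is locally uniform.

This gives (5) and (6) for $\hat Z=\lim\hat Z_N$. The zero mode factors cancel from both equations, so Theorem 3 follows. ∎

## Appendix C: The equations in one flavor index

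We again work at real points, and δ also denotes $\sum_iy_i\partial_{y_i}$. Let $p_j=\sum_k\lambda_k^j$. Integration by parts in (1), with the vector fields $\sum\lambda_k\partial_{\lambda_k}$ and $\sum\lambda_k^2\partial_{\lambda_k}$, gives
$$
\begin{aligned}
\langle p_1\rangle&=N(a+1)+\theta N(N-1)-\delta\log I_N,\\
\langle p_2\rangle&=\big(a+2+\beta(N-1)\big)\langle p_1\rangle-N\sum_in_iy_i+\sum_iy_i^2\partial_{y_i}\log I_N .
\end{aligned} \tag{C1}
$$
Let $y=y_1$, $R=R(y)$ and $Y=\partial_y\delta\log I_N$. Differentiating (C1) in $y$ and using Theorem 1, we find in the microscopic scaling
$$
n\operatorname{Cov}(R,p_1)=-Y,\qquad n\operatorname{Cov}(R,p_2)=-\beta NY+O(N),\qquad\frac Y{\theta N}\to\partial_s\delta\log\hat Z . \tag{C2}
$$

In (B1) and (B2), let $z$ be the mass of an extra species with flavor number zero. We expand for $z\to+\infty$ at fixed $N$, which is allowed because all moments are finite. The required expansions are
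$$R(z)=\frac Nz-\frac{p_1}{z^2}+\frac{p_2}{z^3}+\dots,\qquad D(z)^{\pm1}=z^{\pm\kappa N}\Big(1\pm\frac{\kappa p_1}z+\dots\Big).$$

**The case β = 2.** The order $z^{-2}$ of (B1) gives $Y=nI_{N-1}^+I_{N+1}^-/I_N^2$. Here ζ is not shifted, so (B3) and (C2) give (3) for $\hat Z$. The zero mode factors drop out of (3).

**The cases β = 1, 4.** Put
$$\mathsf A=\frac{I_N^+I_N^-}{I_N^2},\qquad\mathsf B=\frac{I_{N-d}^+I_{N+d}^-}{I_N^2}.$$
The orders $z^{-2}$ and $z^{-3}$ of (B2) read
$$
-\beta\operatorname{Cov}(R,p_1)=\mathsf A-\mathsf B-1, \tag{C3}
$$
$$
\begin{aligned}
\beta\operatorname{Cov}(R,p_2)={}&2y(\mathsf A+\mathsf B-1)-\kappa\mathsf A\big(\langle p_1\rangle_N^+-\langle p_1\rangle_N^-\big)\\
&-\kappa\mathsf B\big(\langle p_1\rangle_{N-d}^+-\langle p_1\rangle_{N+d}^-\big).
\end{aligned} \tag{C4}
$$
The averages on the right are taken in the ensembles indicated by their indices.

By (B3), both $\mathsf A$ and $\mathsf B$ equal $(\theta N)^2[\hat Z_+\hat Z_-/\hat Z^2+o(1)]$. Their leading terms cancel in (C3). We use that equation only in the exact form
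$$n(\mathsf A-\mathsf B)=n+\beta Y,$$
to eliminate $\mathsf A-\mathsf B$ from (C4).

Let $\mathsf D=\delta\log(\hat Z_+/\hat Z_-)$. From (C1) and $\theta d=\kappa$,
$$
\begin{aligned}
\langle p_1\rangle_N^+-\langle p_1\rangle_N^-&=2\kappa N-\mathsf D+o(1),\\
\langle p_1\rangle_{N-d}^+-\langle p_1\rangle_{N+d}^-&=-2\kappa N-2d(a+1)+2\kappa-\mathsf D+o(1).
\end{aligned}
$$
Multiply (C4) by $n$, and insert these relations and (C2). Since $y(\mathsf A+\mathsf B)=O(N)$, the result is
$$
-\beta^2NY=-2\beta^2NY+2\kappa n(\theta N)^2\big[\mathsf D+d(a+1)-\kappa\big]\frac{\hat Z_+\hat Z_-}{\hat Z^2}+o(N^2).
$$
Dividing by $2\kappa(\theta N)^2$ and letting $N\to\infty$ gives
$$\kappa\,\partial_s\delta\log\hat Z=n\big[\mathsf D+d(a+1)-\kappa\big]\frac{\hat Z_+\hat Z_-}{\hat Z^2}.$$

Finally, $d(a+1)-\kappa=\kappa\nu+2N_f/\kappa$. The zero mode factors give $\mathsf D+\kappa\nu=\delta\log(Z_+/Z_-)$ and leave the other terms unchanged. This is (4), and Theorem 2 follows. ∎

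## Appendix D: The factorization for general Dyson index

It suffices to take ν real and $N>q$. Let $E_{N,B}$ be the normalized average on $[0,1]^N$ with weight $|\Delta|^\beta\prod_k\lambda_k^\alpha(1-\lambda_k)^{B-1}$. Put $\sigma=\alpha+1+B+(2N-1)\theta$.

Let $P_\mu=P_\mu^{(1/\theta)}$ be the Jack polynomials. We write $P_\mu[c]$ for the value when all power sums equal $c$. We write $\tilde P_\pi$ for $P_\pi(\lambda)$ with every power sum increased by $B/\theta-1$.

The integral of [14] (Theorem 1.1 in the paper of Albion, Rains and Warnaar) states that, for $L$ at least the length of π,
$$
\begin{aligned}
E_{N,B}[P_\mu\tilde P_\pi]={}&C\,P_\mu[N]\,P_\pi[N+B/\theta-1]\prod_{j=1}^N\frac{\Gamma(\alpha+1+(N-j)\theta+\mu_j)}{\Gamma(\sigma-(L+j)\theta+\mu_j)}\\
&\times\prod_{j=1}^N\prod_{l=1}^L\frac{\Gamma(\sigma-(j+l)\theta+\mu_j+\pi_l)}{\Gamma(\sigma-(j+l-1)\theta+\mu_j+\pi_l)},
\end{aligned}
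$$
where $C$ does not depend on μ, π or $L$.

Let $\pi=\tau'$ be the conjugate of a partition τ with at most $p$ parts. Adding the box $(l,i)$ to π multiplies the double product by
$$\prod_{j=1}^N\frac{\sigma+i-1+\mu_j-(j+l)\theta}{\sigma+i-1+\mu_j-(j+l-1)\theta}.$$
These factors telescope along each column of π. With $r_{ij}=\sigma+i-1-\theta\tau_i+\mu_j-j\theta$ we get
$$
E_{N,B}[P_\mu\tilde P_{\tau'}]=C\,P_\mu[N]\,P_{\tau'}[N+B/\theta-1]\prod_{j=1}^N\Big[\frac{\Gamma(\alpha+1+(N-j)\theta+\mu_j)}{\Gamma(\sigma+p-j\theta+\mu_j)}\prod_{i=1}^pr_{ij}\Big]. \tag{D1}
$$

Now let μ have at most $q$ parts. The factor $P_\mu[N]$ and the gamma functions in (D1) are proportional to $E_{N,B+p}[P_\mu]$. The other Jack factor and the $r_{ij}$ with $j>q$ are proportional to $E_{N-q,B+q\theta}[\tilde P_{\tau'}]$, where the tilde refers to the parameter $B+q\theta$. Indeed, this change of parameters keeps $N+B/\theta$ fixed and lowers σ by $q\theta$. Hence
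$$
r_0\,E_{N,B}[P_\mu\tilde P_{\tau'}]=\prod_{i\le p,\,j\le q}r_{ij}\cdot E_{N-q,B+q\theta}[\tilde P_{\tau'}]\;E_{N,B+p}[P_\mu], \tag{D2}
$$
where $r_0$ is the value of the product at $\mu=\tau=0$.

Define
$$
F_{N,B}^{p|q}=E_{N,B}\prod_{i=1}^p\Big[\Big(1+\frac1{y_i}\Big)^{B/\theta-1}\prod_k\Big(1+\frac{\lambda_k}{y_i}\Big)\Big]\prod_{j=1}^q\prod_k\Big(1+\frac{\lambda_k}{z_j}\Big)^{-\theta}.
$$
For $|y_i|,|z_j|>1$, the Cauchy and dual Cauchy identities [17] give
$$F_{N,B}^{p|q}=\sum_{\mu,\tau}b_\mu\,E_{N,B}[P_\mu\tilde P_{\tau'}]\;P_\tau^{(\theta)}(1/y)\,P_\mu^{(1/\theta)}(-1/z),$$
where $b_\mu$ depends only on μ and θ.

The operators (12) act on $P_\tau^{(\theta)}$ and $P_\mu^{(1/\theta)}$ with eigenvalues $\xi_i=\theta\tau_i+p-i$ and $\eta_j=\mu_j+\theta(q-j)$ [17]. Two rules follow directly from (12):

- Inverting the variables sends ξ to $p-1-\xi$ and η to $\theta(q-1)-\eta$.
- Commuting the operators through $\prod y_i^c\prod z_j^{c'}$ shifts ξ by $\theta c$ and η by $c'$.

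By the first rule, $r_{ij}$ is the eigenvalue of $\sigma-\theta+\xi_i-\eta_j$ on a term of the series. Thus (D2) sums to
$$r_0\,F_{N,B}^{p|q}=\prod_{i,j}(\sigma-\theta+\xi_i-\eta_j)\,\big[F_{N-q,B+q\theta}^{p|0}\,F_{N,B+p}^{0|q}\big].$$

Remove the common factor $\prod y_i^{-(N+B/\theta-1)}\prod z_j^{\theta N}$. By the second rule, the constant $\sigma-\theta$ becomes
$$\sigma-\theta-(\theta N+B-\theta)-\theta N=\theta\nu .$$
The resulting identity continues analytically to all $y_i,z_j\in\mathbb D$.

Next replace $\lambda,y,z$ by $\lambda/B,y/B,z/B$ and let $B\to\infty$. The operators are scale invariant and $r_0\sim B^{pq}$, so the powers of $B$ cancel. Dominated convergence gives
$$
S_{N-q}(\alpha)\,I_N(y|z)=e^{-\sum y_i/\theta}\prod_{i,j}(\theta\nu+\xi_i-\eta_j)\Big[e^{\sum y_i/\theta}\,I_{N-q}(y)\,I_N(z)\Big]. \tag{D3}
$$
Here the masses $y_i$ carry flavor number 1 and the masses $z_j$ carry flavor number −θ.

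Insert (2) and (A1), and put $\zeta=\alpha+\theta(N-q)$. Both sides then contain the factor $c_Nc_{N-q}/[g(\zeta)g(\zeta+p)]$, and the left side has the additional factor $g(\alpha)=Z_0$. In the microscopic limit the exponentials tend to 1 with all their derivatives. Theorem 1 gives
$$Z_0\,\hat Z_{p|q}=\prod_{i,j}(\theta\nu+\xi_i-\eta_j)\big[\hat Z_{p|0}\,\hat Z_{0|q}\big],$$
first at distinct masses and then everywhere by continuity. By the second rule, the zero mode factor $\prod s_i^{\nu/2}\prod t_j^{-\theta\nu/2}$ absorbs the constant θν. This proves Theorem 4. ∎
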